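# A Two-Thirds Law for Cosine Primitives in Neural Kernel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural Kernel Network (NKN) builds a kernel from primitive kernels by nonnegative sums and pairwise products. With one complex exponential primitive, it can represent every cosine polynomial of degree $D$ with nonnegative coefficients. Sun et al. (2018) gave such a polynomial that requires $\log_4 D$ real cosine primitives. We determine the worst case up to constant factors. It is $D^{2/3}/(\log D)^{1/3}$ for one Linear-Product module, and $D^{2/3}/(\log D)^{1/2}$ for two or more. The lower bounds allow arbitrary frequencies, arbitrary width, and unlimited RBF, rational quadratic, periodic, white-noise and homogeneous linear primitives. We also obtain a sharp rate for universality with these real primitives. To approximate any unit-variance stationary Gaussian process on $N$ consecutive time points within normalized Wasserstein distance $\epsilon$, the same numbers of cosines, with $D=N/\epsilon$, are sufficient and in the worst case necessary. This holds for large $N$ and for $\epsilon$ between $N^{-1/2}\log^2N$ and a small absolute constant.

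## 1. Introduction

Compositional kernel learning assembles the covariance of a Gaussian process (GP) from a few simple kernels (Duvenaud et al., 2013). The Neural Kernel Network of Sun et al. (2018) makes this construction differentiable by placing the primitive kernels in the first layer of a network. The number of primitives is fixed before training, so it matters how many are needed.

Sun et al. found that the answer depends on whether the units may be complex. Their universality theorem uses only three primitives in one dimension, two of which are complex exponentials. Their Example 1 is a kernel with frequencies $4,4^2,\dots,4^{n+1}$ that needs one complex primitive but $n+1$ cosines. In terms of the top frequency $D$, this is a lower bound of $\log_4 D$. The obvious upper bound is $D$, with one cosine per frequency.

In this paper, we close that gap. The worst-case number of cosines has order $D^{2/3}/\sqrt{\log D}$. Two modules attain this order, and one module misses it by a factor of order $(\log D)^{1/6}$. Thus the example can be strengthened from a logarithm to a power of $D$. On the other hand, real products always give a polynomial saving over $D$ primitives, even for coefficients with no structure.

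The same law governs approximation. A plain sum of cosines needs order $N$ terms to approximate a general stationary GP on $N$ consecutive time points. At any small fixed Wasserstein error, a real NKN needs order $N^{2/3}/\sqrt{\log N}$ cosines in the worst case. Additional depth, width, and copies of the other real primitives considered by Sun et al. do not reduce this order.

## 2. Background

### 2.1 Gaussian Processes on a Time Grid

Let $X$ and $\bar X$ be the values at times $1,\dots,N$ of centered GPs with kernels $k$ and $\bar k$. Their normalized Wasserstein distance is

$$
W_N(k,\bar k)=\min\Big(\tfrac1N\,\mathbb E\|X-\bar X\|^2\Big)^{1/2},
$$

where the minimum is over couplings. This is the least root-mean-square error with which one process can imitate the sample paths of the other.

### 2.2 Spectral Measures

A stationary kernel depends only on the lag $\tau=t-t'$. Fix $q>0$ and write $\mathbb T_q=\mathbb R/q\mathbb Z$. By Herglotz's theorem, a stationary kernel on $\mathbb Z$ has a unique finite positive *spectral measure* $\nu$ with

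$$
k(\tau)=\int_{\mathbb T_q}e^{2\pi i\xi\tau/q}\,\nu(d\xi).
$$

Wiener's lemma states that the sum of the squared atoms of a finite signed measure is the mean square of its Fourier coefficients (Katznelson, 2004). In particular,

$$
\sum_\xi\big|\nu\{\xi\}-\bar\nu\{\xi\}\big|^2\le\sup_{\tau\in\mathbb Z}|k(\tau)-\bar k(\tau)|^2. \tag{1}
$$

We also use the two-sided large sieve inequality (Montgomery & Vaughan, 1974; see also Moitra, 2015, Section 2.3). If the points $\omega_l\in\mathbb R/\mathbb Z$ are at pairwise distance at least $\delta$, and $I$ is a set of consecutive integers, then

$$
\bigg|\sum_{t\in I}\Big|\sum_l c_le^{2\pi i\omega_lt}\Big|^2-|I|\sum_l|c_l|^2\bigg|\le(\delta^{-1}+1)\sum_l|c_l|^2. \tag{2}
$$

### 2.3 Neural Kernel Networks

An NKN with $p$ modules consists of a layer of primitives, $p$ pairs of Linear and Product layers, and a final Linear layer. Linear layers have nonnegative weights and biases. Product layers multiply fixed pairs of units. As in the universality results of Sun et al., we use no additional activation functions.

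The output is a *positive-weighted polynomial* (PWP) in the primitives, meaning a nonnegative combination of monomials. Its degree is at most $2^p$. With enough width, every such PWP is an output (Sun et al., 2018, Theorem 3).

## 3. Networks with Real Primitives

### 3.1 Model

**Definition 1.** An *envelope* is a stationary kernel $G\ge0$ with $G(0)=1$ such that $G^u$ is a kernel for every $u>0$. A *real NKN* is an NKN whose primitives are cosines $\cos(\mu\tau)$ with $\mu\in\mathbb R$, envelopes, and the linear kernel $\mathrm{LIN}(t,t')=tt'$.

The RBF, rational quadratic, periodic, constant and white-noise families are each closed under positive powers. Their normalized members are therefore envelopes. We count only cosine primitives, and all hyperparameters may depend on the target kernel.

All logarithms are natural unless marked otherwise. Define

$$
\Phi_1(D)=\frac{D^{2/3}}{(\log D)^{1/3}},\qquad \Phi_p(D)=\frac{D^{2/3}}{(\log D)^{1/2}}\quad(p\ge2).
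$$

### 3.2 Exact Representation

Let $\mathcal K_D$ be the set of kernels

$$
k(\tau)=\sum_{x=0}^D a_x\cos(x\tau),\qquad a_x\ge0.
$$

These are exactly the real parts of PWPs of degree at most $D$ in the single primitive $e^{i\tau}$. The following theorem gives the cost of replacing that primitive by real ones (proof in Appendices A–D).

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $D$ and every $p\ge1$:*

*(a) Every $k\in\mathcal K_D$ is the output of an NKN with $p$ modules whose primitives are at most $C\Phi_p(D)$ cosines. The width can be taken to be $O(\Phi_1(D))$ if $p=1$, and $O(D^{2/3}\log D)$ if $p\ge2$.*

*(b) There is $k\in\mathcal K_D$ with $k(0)=1$ such that every real NKN $\bar k$ with $p$ modules, of any width, satisfying*

$$
\sup_{t,t'\in\mathbb R}|\bar k(t,t')-k(t-t')|\le c\,(D\log D)^{-1/3}
$$

*has at least $c\,\Phi_p(D)$ cosine primitives.*

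The tolerance in (b) is optimal up to logarithms. Sampling $O(\epsilon^{-2}\log(D/\epsilon))$ frequencies of $k$ gives uniform error $\epsilon$ on a period, and hence everywhere (Rahimi & Recht, 2007). At $\epsilon=D^{-1/3}\log D$, this uses $o(\Phi_2(D))$ cosines.

The exponent $2/3$ is a consequence of nonnegativity. For $m=\lceil\sqrt{D+1}\rceil$, the products $\cos(am\tau)\cos(b\tau)$ with $0\le a,b<m$ have top frequencies $0,1,\dots,m^2-1$. With signed weights, $O(\sqrt D)$ cosines would therefore suffice.

The result extends to several complex primitives (proof in Appendix F).

**Corollary 2.** *Fix $d$. Consider exact representation of the kernels $\sum_{\mathbf x\in\{0,\dots,D\}^d}a_{\mathbf x}\cos(\mathbf x^\top\boldsymbol\tau)$, with $a_{\mathbf x}\ge0$, by real NKNs on $\mathbb R^d$ with $p$ modules. The worst-case number of primitives $\cos(\boldsymbol\mu^\top\boldsymbol\tau)$ is $\Theta_d(\Phi_p(D^d))$.*

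### 3.3 Universality

We next consider arbitrary stationary kernels, with no assumption on their spectra (proof in Appendix E).

**Theorem 3.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for all sufficiently large $N$, all $N^{-1/2}\log^2N\le\epsilon\le\epsilon_0$, and every $p\ge1$.*

*(a) For every real stationary kernel $k$ with $k(0)=1$, there is an NKN $\bar k$ with $p$ modules and $W_N(k,\bar k)\le\epsilon$ whose primitives are at most $C\Phi_p(N/\epsilon)$ cosines.*

*(b) For some such $k$, every real NKN $\bar k$ with $p$ modules and $W_N(k,\bar k)\le\epsilon$ has at least $c\,\Phi_p(N/\epsilon)$ cosine primitives, whatever its width.*

For comparison, a sum of $B$ cosines has covariance rank at most $2B$. It therefore needs $B\ge(1-\epsilon^2)N/2$ to approximate white noise. At the lower end of the range of $\epsilon$, the bound in (b) is within logarithmic factors of $N$. By Carathéodory's theorem, $N$ cosines always give zero error on the grid.

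### 3.4 Outline of the Proofs

A product of cosines spreads its mass evenly over the signed sums of their frequencies. For instance,

$$
4\cos(10\tau)\cos(2\tau)\cos\tau=\cos7\tau+\cos9\tau+\cos11\tau+\cos13\tau.
$$

Nothing cancels in an NKN. A product can be used in an exact representation only if all its frequencies occur in the target.

**Lower bound.** Take a random spectrum of $n$ frequencies. For $B$ fixed cosines, about $B^2(n/D)^2$ products of two and $B^3(n/D)^4$ products of three fit inside it. A union bound over the choices of cosines costs $B\log D$ in the exponent. Requiring these quantities to be small compared with $n$ leads to $\Phi_1$ and $\Phi_2$. The proof must also handle longer products, envelopes, and frequencies off the lattice.

**Upper bound.** We repeatedly find many disjoint pairs, or parallelograms, in the remaining spectrum that use few sums and differences. Subtracting a suitable multiple of each removes a frequency. Random sums and differences work while the spectrum is large. Once it is small, we select the exceptional sums that serve far more frequencies than average. This second step gives the sharp logarithmic factors.

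## 4. Related Work

The closest result is Example 1 of Sun et al. (2018), which introduced the comparison studied here. Its proof uses the sign symmetry of cosine products, which is also our starting point. Shen et al. (2019) used a related symmetry to show that coordinatewise products of spectral mixtures are less expressive than general spectral mixtures. We know of no earlier upper bound of the form $o(D)$ for all of $\mathcal K_D$, nor of a determination of the worst-case order.

Sparse spectrum kernels (Lázaro-Gredilla et al., 2010), spectral mixtures (Wilson & Adams, 2013) and random Fourier features (Rahimi & Recht, 2007) use one frequency per component. Bach (2017) and Avron et al. (2017) proved lower bounds on numbers of features. Those bounds do not control the number of NKN primitives, because products of a few primitives can have arbitrarily large rank.

Our combinatorial problem is related to the small-basis problem of Erdős & Newman (1977). They showed by counting that some sets of $\sqrt D$ integers in $\{1,\dots,D\}$ need an additive basis of order $\sqrt D\log\log D/\log D$. Alon, Bukh & Sudakov (2009) matched this bound, also by making one element serve many targets. A basis may produce unwanted sums, whereas every sum and difference produced by a useful cosine product must be wanted.

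Supports without large sumsets are a classical source of monotone circuit lower bounds (Schnorr, 1976; Gashkov & Sergeev, 2012). The sets of signed sums below are Hilbert cubes, and avoiding them by random choice is a standard idea (Gunderson & Rödl, 1998). Our repeated random partial packings are in the spirit of Rödl (1985).

## 5. Conclusion

We determined the worst-case number of cosines needed to replace a complex primitive in an NKN, up to constant factors and at every depth. The same orders govern Wasserstein approximation of stationary time series in the range of Theorem 3. A second module saves a sixth root of a logarithm, and further modules save at most a constant factor. These are asymptotic statements about representation. We have not optimized the constants, which are extremely small in the lower bounds, and we make no claim that gradient descent finds the networks constructed here.

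## Appendix A. Packing with Few Sums and Differences

This section proves the combinatorial statement behind Theorem 1(a). Fix $j\in\{1,2\}$, and write $L=\log D$ and $\Phi=\Phi_j(D)$. Then

$$
\Phi^3=D^2L^{1/j-2}. \tag{3}
$$

A *1-cell* is a pair $\{a,b\}$ of distinct integers. Its *sum* is $\sigma=a+b$ and its *label* is $|a-b|$. A *2-cell* is the union of two different pairs $\{a,b\}$ and $\{a',b'\}$ with the same sum $\sigma$. Its labels are $|a-a'|$ and $|a-b'|$, which are positive and distinct.

A $j$-cell $Q$ with labels $d_1,\dots,d_j$ consists of the $2^j$ points $(\sigma\pm d_1\pm\dots\pm d_j)/2$. Hence

$$
\sum_{x\in Q}\cos(x\tau)=2^j\cos(\sigma\tau/2)\prod_{i=1}^j\cos(d_i\tau/2). \tag{4}
$$

The same description gives a fact that we use repeatedly.

**(F)** A cell is determined by its sum and labels. Given one of its points, any $j$ of these $j+1$ numbers determine it up to $O(1)$ choices.

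**Lemma 4.** *Let $D$ be large, let $R\subseteq\{0,\dots,D\}$ have size $r\ge\Phi$, and put $s=r/(L\Phi)$. Then $R$ contains $\Omega(r)$ disjoint $j$-cells that together use $O(\Phi\min(s,1/s)^{1/2})$ distinct sums and labels. The constants are absolute.*

**Proof.** All asymptotic estimates below are uniform in $R$.

**Blocks.** Put $h=\lfloor r^2/(16D)\rfloor$. Group the pairs in $R$ by their sum, and cut each group into *blocks* of exactly $h$ pairs. The discarded remainders contain at most $2Dh\le r^2/8$ pairs. The number $m$ of blocks therefore satisfies $r^2/4\le mh\le r^2/2$, so $m=\Theta(D)$.

From now on, a cell means one of the $\binom hj$ cells formed by $j$ pairs of one block. Each point lies in at most $r$ blocks, and in at most $h^{j-1}$ cells of each. For $j=2$, (F) shows that a label occurs in $O(h)$ cells of a block. It also shows that a given point and label occur together in $O(r)$ cells.

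**Parameters.** Let $\gamma=1/20$. Let $\beta,\kappa\in(0,1)$ be absolute constants, chosen below. Set

$$
(g,\lambda)=\begin{cases}(Ls^{3/2},\,1)&s\ge1,\\(\kappa Ls^{1/2},\,s^{5/2})&s<1,\end{cases}
\qquad \rho=\frac{g^{1/j}}h,\qquad \theta=\frac{\beta r}{mg}.
$$

Since $s\ge1/L$, we have $g\ge1$ and $h\rho\ge1$ for large $D$. By (3), $D\rho=O(\Phi(g/L)^{1/j}s^{-2})$. Substitution gives

$$
\lambda\rho D+m\theta=O\big(\Phi\min(s,1/s)^{1/2}\big),\qquad \rho,\ \theta,\ g/h\le D^{-1/3+o(1)}. \tag{5}
$$

**Marking.** Mark each label in $\{1,\dots,D\}$ independently with probability $\rho$. A cell is *active* if all its labels are marked.

Given that a particular cell is active, the expected number of active cells in its block is at most $1+h\rho$ for $j=1$. For $j=2$ it is at most $1+O(h\rho)+h^2\rho^2$. Both bounds are at most $\Gamma g/2$, for an absolute constant $\Gamma$ independent of $\beta$ and $\kappa$.

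Call a block *light* if it has at most $\Gamma g$ active cells. By Markov's inequality, given that a cell is active, its block is light with probability at least $1/2$. Fix $\kappa=\gamma/(5\Gamma)$.

**Thinning.** Call a label *rare* if it is the difference of at most $H=D^{1/3+\gamma}$ pairs in $R$. Retain each marked rare label independently with probability $\lambda$, and retain all other marked labels.

If $s<1$, the number of non-rare labels is at most $r^2/H\le D^{1-\gamma+o(1)}\le\lambda D$. In both regimes, the expected number of retained labels is thus at most $2\lambda\rho D$.

**Selection.** For a light block $b$, let $I_b$ be the set of rare labels of its active cells. Then $|I_b|\le2\Gamma g$. For $s<1$,

$$
\lambda^{-|I_b|}\le\exp\big(5\Gamma\kappa Ls^{1/2}\log(1/s)\big)\le D^\gamma.
$$

For $s\ge1$ the left side equals one. If all labels in $I_b$ are retained, *select* $b$ using an independent coin with probability $\theta\lambda^{-|I_b|}$. This number is at most one by (5).

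Conditional on the marks, each light block is selected with probability exactly $\theta$. Two different light blocks are both selected with probability

$$
\theta^2\lambda^{-|I_b\cap I_{b'}|}. \tag{6}
$$

Let $X$ count the active cells in selected blocks, and let $Y$ count ordered pairs of distinct such cells that intersect. Put $Z=m\binom hj\rho^j\theta$. Then

$$
\beta r/4\le Z\le\beta r,\qquad \mathbb EX\ge Z/2.
$$

We bound $\mathbb EY$ in three parts.

**Intersections within a block.** These occur only for $j=2$. A cell meets $O(h)$ other cells of its block. By (F), $O(1)$ of them share one label with it, and none shares both. The contribution is $Z\cdot O(h\rho^2+\rho)=o(Z)$.

**Intersections between blocks: the main term.** First replace (6) by $\theta^2$. A given cell meets $O(rh^{j-1})$ cells. Of these, $O(1)$ share all its labels. For $j=2$, a further $O(r)$ share one label, and $r\rho\le rg/h$. The contribution is therefore

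$$
Z\theta\cdot O(rg/h+1)=Z\,(O(\beta)+o(1)),
$$

since $\theta rg/h=\beta r^2/(mh)\le4\beta$.

**Intersections between blocks: the excess.** The probability (6) exceeds $\theta^2$ only if $s<1$ and $I_b\cap I_{b'}\ne\emptyset$. It is then at most $\theta^2D^\gamma$. In this regime $h=D^{1/3+o(1)}$, $\rho=D^{-1/3+o(1)}$ and $g\le L$.

It suffices to count quadruples $(Q_1,Q_2,Q_1',Q_2')$ of active cells with the following properties. The cells $Q_1,Q_2$ lie in one block and $Q_1',Q_2'$ lie in another. The cells $Q_1,Q_1'$ share a point $x$, and $Q_2,Q_2'$ share a rare label $v$. Cells in the same block may coincide.

The expected number of choices of $(Q_1,Q_2,x,v)$ is $O(mg^2)=D^{1+o(1)}$. Fix one choice and condition on $Q_1,Q_2$ being active. Let $W$ be their set of labels, so $|W|\le4$. A candidate pair $(Q_1',Q_2')$ is then active with probability $\rho^u$, where $u$ is its number of distinct labels outside $W$. We claim that these probabilities sum to at most $D^{2\gamma+o(1)}$.

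Suppose $j=1$. There are at most $H$ choices of $Q_2'$, and its sum together with $x$ determines $Q_1'$. Choices in which the label of $Q_1'$ is outside $W$ contribute at most $H\rho$. Otherwise there are $O(1)$ choices of $Q_1'$, and its sum together with $v$ determines $Q_2'$. The total is $O(H\rho+1)$, as required.

Suppose $j=2$. Let $Q_2'$ have sum $\sigma'$ and labels $v,w$. It is a union of two pairs of difference $v$, with sums $\sigma'+w$ and $\sigma'-w$. There are thus at most $H^2$ choices of $Q_2'$, of which $O(H)$ have $w\in W$. We distinguish two cases.

1. *Some label of $Q_1'$ is outside $W\cup\{w\}$.* Given $Q_2'$, there are at most $h$ choices of $Q_1'\ni x$. By (F), only $O(1)$ of them have a label in $W\cup\{w\}$. This case contributes
$$O\big((H^2\rho+H)(h\rho^2+\rho)\big)=D^{2\gamma+o(1)}.$$

2. *Both labels $d,d'$ of $Q_1'$ are in $W\cup\{w\}$.* We have $\sigma'=2x\pm d\pm d'$. If $w\in W$, this leaves $O(1)$ choices of both cells. If $w\notin W$, then $\sigma'=y+ew$, where $e\in\{-1,0,1\}$ and $y$ takes one of $O(1)$ values determined by $x$ and $W$. At least one of the pair sums $\sigma'\pm w=y+(e\pm1)w$ is an injective function of $w$. It has at most $H$ possible values, because $v$ is rare. Hence there are $O(H)$ choices of $(\sigma',w)$, each with $O(1)$ choices of $Q_1'$. This case contributes $O(1+H\rho)$.

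This proves the claim. The excess contribution to $\mathbb EY$ is at most

$$
\theta^2D^\gamma\cdot D^{1+2\gamma+o(1)}\le D^{1/3+3\gamma+o(1)}=o(Z).
$$

**Choosing an outcome.** Fix $\beta$ small enough that $\mathbb EY\le Z/4$ for large $D$. Let $M$ be the maximum number of disjoint active cells in selected blocks. Then $X-Y\le M\le r$, so $\mathbb EM\ge\beta r/16$. Consequently $M\ge\beta r/32$ with probability at least $\beta/32$.

Let $T$ be the number of retained labels plus the number of selected blocks. It bounds the number of sums and labels used. By Markov's inequality, some outcome has both $M\ge\beta r/32$ and $T\le(64/\beta)\mathbb ET$. Equation (5) completes the proof. ∎

## Appendix B. Proof of the Exact Upper Bound

This section proves Theorem 1(a).

Let $R=\{x:a_x>0\}$. While $|R|\ge\Phi_j(D)$, apply Lemma 4. For each resulting cell $Q$, subtract $\min_{x\in Q}a_x$ times (4) from the kernel. The coefficients stay nonnegative, and at least one coefficient in each cell becomes zero. Since the cells are disjoint, $|R|$ decreases by at least a fixed proportion in each round.

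The values of $s$ therefore decrease at least geometrically, and the sum of $\min(s,1/s)^{1/2}$ over all rounds is $O(1)$. The rounds use $O(\Phi_j(D))$ cosines in total. Giving each remaining frequency its own cosine expresses $k$ as a PWP of degree at most $j+1$ in $O(\Phi_j(D))$ cosines.

For $p=1$, take $j=1$. All terms with a common sum $\sigma$ can be computed by one product unit, which multiplies $\cos(\sigma\tau/2)$ by a nonnegative combination of primitives. One further unit carries the remaining frequencies. The width is $O(\Phi_1(D))$.

For $p\ge2$, first use $j=1$ while $r\ge D^{2/3}\log D$. By (3), each such round costs $O(D/\sqrt r)$ cosines, for a total of $O(\Phi_2(D))$. Group these terms by their sums as before. Then continue with $j=2$. At most $D^{2/3}\log D$ further cells are used, and each needs $O(1)$ units in two modules. Additional modules multiply by the bias $1$. ∎

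## Appendix C. A Spectrum That Products Cannot Fit

Fix $p$ and put $j=\min(p,2)$. Let $q$ be a large prime, and set

$$
n=\Phi_j(q)\log q,\qquad \alpha=n/q=q^{-1/3+o(1)}.
$$

Form $S_0\subseteq\mathbb Z_q\setminus\{0\}$ by including each pair $\{x,-x\}$ independently with probability $\alpha$. With probability tending to one, $0.9n\le|S_0|\le2n$.

The *cube* with generators $u_1,\dots,u_m\in\mathbb Z_q$ is the set $\{\pm u_1\pm\dots\pm u_m\}$. Repeated generators are allowed, and the empty sequence gives $\{0\}$. For $V\subseteq\mathbb Z_q$, a *$V$-cube* is a cube with generators in $V$, having at most $2$ generators if $j=1$ and at most $39$ if $j=2$.

**Lemma 5.** *Fix $0<\delta<1$ and put $c_\delta=2^{-42}\delta$. With probability tending to one:*

*(i) $S_0$ contains no translate of a cube with $40$ nonzero generators.*

*(ii) For every $V$ with $|V|\le c_\delta\Phi_j(q)$, some set $U$ with $|U|\le\delta n$ meets every $V$-cube contained in $S_0$.*

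**Proof.** Define the *rank* $\ell$ of a sequence of generators as the length of a longest subsequence whose subset sums are distinct. Every other generator is a combination of that subsequence with coefficients in $\{-1,0,1\}$. Hence there are $O(|V|^\ell)$ sequences in $V$ of length at most $40$ and rank $\ell$. The cube of each has at least $2^\ell$ points.

For (i), the Cauchy–Davenport inequality $|A+B|\ge\min(q,|A|+|B|-1)$ shows that the cube also has at least $41$ points. A fixed set of $b$ points lies in $S_0$ with probability at most $\alpha^{b/2}$. The expected number of translates of rank $\ell$ in $S_0$ is thus at most

$$
q^{\ell+1-\max(2^\ell,41)/6+o(1)}.
$$

This tends to zero for every $1\le\ell\le40$.

For (ii), fix $V$ and write $B=c_\delta\Phi_j(q)$. Cubes of rank zero are not in $S_0$. The expected number $\mu$ of $V$-cubes in $S_0$ is bounded by a sum, over their possible ranks $\ell\ge1$, of terms $O(B^\ell\alpha^{2^{\ell-1}})$. By (3), with $q$ in place of $D$,

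$$
B^{j+1}\alpha^{2^j}=c_\delta^{\,j+1}n.
$$

Every other rank contributes $o(n)$. Rank one contributes at most $q^{1/3+o(1)}$. For $j=2$, rank two contributes $O(n/\sqrt{\log q})$, and ranks at least four contribute at most $q^{o(1)}$.

To track the constant at rank $j+1$, delete zero generators. There are at most $B^{j+1}$ sequences of length $j+1$. Any longer sequence has a cube with more than $2^{j+1}$ points, again by Cauchy–Davenport, so these sequences contribute $o(n)$. Hence $\mu\le c_\delta n$ for large $q$.

Cubes are symmetric, so disjoint cubes lie in $S_0$ independently. For $m=\lceil8c_\delta n\rceil$, the probability that $S_0$ contains $m$ disjoint $V$-cubes is at most

$$
\mu^m/m!\le(e/8)^m\le e^{-m}.
$$

There are at most $(q+1)^B\le e^{2c_\delta n}\le e^{m/4}$ choices of $V$. With probability tending to one, none has $m$ such cubes. Let $U$ be the union of a maximal disjoint family of $V$-cubes in $S_0$. It meets every $V$-cube in $S_0$, and $|U|\le2^{39}(m-1)\le\delta n$. ∎

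The next lemma passes from cubes to networks. We regard $\mathbb Z_q$ as a subset of $\mathbb T_q$, and fix

$$
\eta=2^{-44},\qquad c_0=2^{-83}.
$$

**Lemma 6.** *Suppose that $S_0$ satisfies Lemma 5. Consider a real NKN with $p$ modules and at most $c_\delta\Phi_j(q)$ cosines. Let $\bar\nu$ be the spectral measure, at integer lags, of the sum of its terms with no LIN factor. There is a set $U$ with $|U|\le\delta n$ such that*

$$
\bar\nu\{\xi:\operatorname{dist}(\xi,S_0\setminus U)>\eta\}\ge c_0\,\bar\nu(\mathbb T_q).
$$

**Proof.** For real $v$, let $[v]$ be a nearest point of $\frac12\mathbb Z$. Define $\psi:\frac12\mathbb Z\to\mathbb Z_q$ by $\psi(a/2)=2^{-1}a\bmod q$. This is a homomorphism, and on integers it is reduction modulo $q$.

Write the cosine primitives as $\cos(2\pi v\tau/q)$, and let $V$ consist of the corresponding values $\psi([v])$. Take $U$ from Lemma 5 and put $A_0=S_0\setminus U$. By linearity, it suffices to treat one monomial.

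The product $G$ of its envelope factors is an envelope. Thus $G^{1/40}$ is a real kernel, and $G(\tau)^{1/40}=\mathbb E\cos(2\pi Y\tau/q)$ on $\mathbb Z$ for some real random variable $Y$. Let the list $(v_i)$ contain the frequencies of the cosine factors, with multiplicity, and $40$ independent copies of $Y$. With independent uniform signs $\chi_i$, put

$$
\xi=\sum_i\chi_iv_i,\qquad \xi'=\sum_i\chi_i[v_i].
$$

The spectral measure of the monomial is the law of $\xi$ modulo $q$.

With probability at least $2^{-40}$, the $40$ values $\psi([Y])$ are either all zero or all nonzero. Condition on such an outcome of the copies of $Y$.

If at least $40$ of the values $\psi([v_i])$ are nonzero, choose $40$ of them and fix all other signs. Lemma 5(i) shows that $\psi(\xi')\notin S_0$ with probability at least $2^{-40}$.

Otherwise, all the nonzero values come from cosine factors. They generate a $V$-cube, since a monomial has at most two factors when $p=1$. This cube either leaves $S_0$ or meets $U$, so $\psi(\xi')\notin A_0$ with probability at least $2^{-39}$. Altogether,

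$$
\Pr(\psi(\xi')\notin A_0)\ge2^{-80}. \tag{7}
$$

We now control the rounding. Conditional on the $v_i$, let $w=\sum_i(v_i-[v_i])^2$. Since $|\cos y|\le e^{-y^2/2}$ for $|y|\le\pi/2$,

$$
\mathbb E_\chi\cos(2\pi\xi)=\prod_i\cos(2\pi v_i)\le e^{-2\pi^2w}.
$$

Chebyshev's inequality gives $\Pr_\chi(|\xi-\xi'|>1/4)\le\min(1,16w)\le2(1-e^{-2\pi^2w})$. Averaging over the $v_i$ yields

$$
\Pr(|\xi-\xi'|>1/4)\le2\,\mathbb E(1-\cos2\pi\xi). \tag{8}
$$

Let $P=\Pr(\operatorname{dist}(\xi,A_0)>\eta)$. The right side of (8) is at most $4P+4\pi^2\eta^2$.

Suppose that $\operatorname{dist}(\xi,A_0)\le\eta$ and $|\xi-\xi'|\le1/4$. Then $\xi'\in\frac12\mathbb Z$ is at distance less than $1/2$ from an integer representing a point of $A_0$, so it equals that integer. Hence (7) gives $2^{-80}\le5P+4\pi^2\eta^2$. Since $4\pi^2\eta^2\le2^{-82}$, we obtain $P\ge c_0$. ∎

## Appendix D. Proof of the Uniform Lower Bound

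This section proves Theorem 1(b).

Take a prime $q\in[D,2D]$ and set $\delta=c_0/8$. Choose $S_0$ satisfying Lemma 5 with $n/2\le|S_0|\le2n$. Represent its points by integers in $(-q/2,q/2)$, and define

$$
k(\tau)=\frac1{|S_0|}\sum_{x\in S_0}\cos(x\tau)\in\mathcal K_D.
$$

Suppose that a real NKN with $p$ modules and at most $c_\delta\Phi_j(q)$ cosines has uniform error $\epsilon\le c(D\log D)^{-1/3}$. Every monomial is nonnegative on the diagonal $t=t'$, and those with a LIN factor are unbounded there. Hence no monomial with a LIN factor has positive weight.

Rescale the inputs by $2\pi/q$ and restrict to integer lags. Rescaling preserves cosines and envelopes. The spectral measure $\nu$ of the target is now uniform on $S_0$.

Take $U$ from Lemma 6 and put $A_0=S_0\setminus U$. By (1) and Cauchy–Schwarz,

$$
\bar\nu(A_0)\ge\nu(A_0)-\epsilon\sqrt{2n}\ge1-2\delta-3c,
$$

where we used $n\le(q\log q)^{2/3}\le(3D\log D)^{2/3}$. Lemma 6, however, gives $\bar\nu(A_0)\le(1-c_0)(1+\epsilon)$. These bounds contradict each other for $c\le c_0/12$ and large $D$. Since $\Phi_j(q)\ge\Phi_p(D)$, taking also $c\le c_\delta$ proves the claim. ∎

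## Appendix E. Proof of the Universality Rate

This section proves Theorem 3.

### E.1 Upper Bound

Write $k(\tau)=\int_{[0,\pi]}\cos(\omega\tau)\,\nu(d\omega)$ on $\mathbb Z$, with $\nu$ a probability measure. Let $Z_1,Z_2$ be independent Gaussian white noises with control measure $\nu$. Then

$$
X_t=\int\cos(\omega t)\,dZ_1+\int\sin(\omega t)\,dZ_2
$$

has kernel $k$. Put $D=\lceil2N/\epsilon\rceil$. Define $\bar X$ by replacing $\omega$ in both integrands by a nearest multiple $\omega'$ of $\pi/D$. For $1\le t\le N$,

$$
\mathbb E(X_t-\bar X_t)^2=\int|e^{i\omega t}-e^{i\omega't}|^2\,d\nu\le\Big(\frac{\pi N}{2D}\Big)^2\le\epsilon^2.
$$

After rescaling the lag, the kernel of $\bar X$ belongs to $\mathcal K_D$. Theorem 1(a) applies. ∎

### E.2 A Separated Spectrum

Let $\delta,\zeta\in(0,1/4)$ be small absolute constants, chosen at the end. Take a prime

$$
q\in[\zeta N/\epsilon,\ 2\zeta N/\epsilon],
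$$

and construct $S_0$ as in Appendix C. The lower bound on $\epsilon$ implies $n=O(N/(\log N)^{2/3})$.

Put $\Lambda=\sqrt{\log N}$ and $\Delta=q\Lambda/N$. Then $\Delta\to\infty$ and $\Delta\alpha=n\Lambda/N=o(1)$, uniformly in $\epsilon$. Delete every $x\in S_0$ for which another $y\in S_0$ is at distance less than $\Delta$. The expected number deleted is at most $2q\Delta\alpha^2+2\Delta\alpha=o(n)$. The second term accounts for $y=-x$.

We may therefore fix $S_0$ satisfying Lemma 5 whose remaining subset $S$ has $|S|\ge n/2$. This subset is symmetric and $\Delta$-separated. The target kernel is

$$
k(\tau)=\frac1{|S|}\sum_{x\in S}\cos(2\pi x\tau/q).
$$

Write $\mathbf z(\xi)=(e^{2\pi i\xi t/q})_{t=1}^N$. For $A\subseteq S$, let $E_A\subseteq\mathbb C^N$ be the span of $\{\mathbf z(x):x\in A\}$.

**Lemma 7.** *For large $N$, every nonempty $A\subseteq S$ and every $\xi\in\mathbb T_q$ satisfy*

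$$
\operatorname{dist}(\mathbf z(\xi),E_A)^2\ge\frac N{16}\min\Big(1,\frac{N^2}{q^2}\operatorname{dist}(\xi,A)^2\Big). \tag{9}
$$

*Moreover, if $\mathbf b=(t^me^{2\pi i\xi t/q})_{t=1}^N$ with $m\ge1$, then*

$$
\operatorname{dist}(\mathbf b,E_S)\ge\|\mathbf b\|/10. \tag{10}
$$

**Proof.** For (9), let $x_0\in A$ be nearest to $\xi$, and put $y=\operatorname{dist}(\xi,x_0)/q$. We may assume $y>0$. Let $f$ be $\mathbf z(\xi)$ minus any element of $E_A$. Set $u=\min(\lfloor N/2\rfloor,\lfloor1/(2y)\rfloor)$, and consider

$$
f(t+u)-e^{2\pi ix_0u/q}f(t),\qquad1\le t\le N/2.
$$

This vector has norm at most $2\|f\|$. The frequency $x_0$ has been eliminated, and the remaining frequencies are $\Delta/2$-separated. The coefficient at $\xi$ has modulus

$$
2\sin(\pi uy)\ge4uy\ge\min(1,Ny).
$$

By (2), the squared norm is at least $(N/2-O(N/\Lambda))\min(1,Ny)^2$. This proves (9).

For (10), let $\|\cdot\|_*$ be the norm of the coordinates $t\le N/2$. Comparing $t$ with $2t$ gives $\|\mathbf b\|_*\le\|\mathbf b\|/2$. For $f\in E_S$, inequality (2) gives $\|f\|_*\ge\frac23\|f\|$ when $N$ is large. With $d=\|\mathbf b-f\|$, it follows that

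$$
\tfrac12\|\mathbf b\|\ge\tfrac23(\|\mathbf b\|-d)-d.
$$

Hence $d\ge\|\mathbf b\|/10$. ∎

### E.3 Lower Bound

Suppose that a real NKN with $p$ modules and at most $c_\delta\Phi_j(q)$ cosines satisfies $W_N(k,\bar k)\le\epsilon$. Its covariance matrix is

$$
\int\mathbf z(\xi)\mathbf z(\xi)^*\,\bar\nu(d\xi)+K_{\mathrm{lin}},
$$

where $K_{\mathrm{lin}}$ is a nonnegative mixture of matrices $\mathbf b\mathbf b^*$, with $\mathbf b$ as in Lemma 7.

Let $E$ be a subspace with orthogonal projection $P_E$. A centered random vector with covariance $K$ has mean squared distance $\operatorname{tr}((I-P_E)K)$ from $E$. Using an optimal coupling, we also have

$$
\big(\mathbb E\operatorname{dist}(\bar X,E)^2\big)^{1/2}\le\epsilon\sqrt N+\big(\mathbb E\operatorname{dist}(X,E)^2\big)^{1/2}. \tag{11}
$$

First take $E=E_S$, which contains $X$ almost surely. Equations (10) and (11) give

$$
\int\operatorname{dist}(\mathbf z(\xi),E_S)^2\,d\bar\nu+\frac{\operatorname{tr}K_{\mathrm{lin}}}{100}\le\epsilon^2N. \tag{12}
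$$

Since $\mathbb E\|\bar X\|^2\ge(1-\epsilon)^2N$, we obtain, for $\epsilon\le1/20$,

$$
\bar\nu(\mathbb T_q)\ge(1-\epsilon)^2-100\epsilon^2\ge1/2.
$$

Let $F_1=\{\xi:\operatorname{dist}(\xi,S)>\eta\}$. From (9), (12) and $N/q\ge\epsilon/(2\zeta)$,

$$
\bar\nu(F_1)\le16\epsilon^2+64\zeta^2/\eta^2.
$$

Next take $U$ from Lemma 6, and put

$$
A=S\setminus U,\qquad F_2=\{\xi:\operatorname{dist}(\xi,S\cap U)\le\eta\}.
$$

The set $A$ is nonempty, and $\mathbb E\operatorname{dist}(X,E_A)^2\le N|S\cap U|/|S|\le2\delta N$. Every point of $F_2$ is at distance at least $\Delta/2\ge q/N$ from $A$. Equations (9) and (11), with $E=E_A$, therefore give

$$
\bar\nu(F_2)\le16(\epsilon+\sqrt{2\delta})^2.
$$

Every point at distance more than $\eta$ from $S_0\setminus U$ lies in $F_1\cup F_2$. Lemma 6 now implies

$$
c_0/2\le16\epsilon^2+64\zeta^2/\eta^2+16(\epsilon+\sqrt{2\delta})^2.
$$

This is false when $\delta$, $\zeta$ and $\epsilon_0$ are sufficiently small absolute constants. The network must therefore have more than $c_\delta\Phi_j(q)=\Omega(\Phi_p(N/\epsilon))$ cosines. ∎

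## Appendix F. Proof for Several Dimensions

This section proves Corollary 2.

For the upper bound, use the linear map $\varphi(\mathbf x)=\sum_{i=1}^dx_i(2D+1)^{i-1}$. It is injective on both $\{0,\dots,2D\}^d$ and $\{-D,\dots,D\}^d$. Run the construction of Appendix B on the image of the spectrum. Each cell pulls back to a pair, or to two pairs with equal vector sums. Its integer sum determines the vector sum, and each label determines the corresponding difference vector up to sign. Identity (4) holds for these vectors, so $O_d(\Phi_p(D^d))$ cosines suffice.

For the lower bound, take the kernel of Theorem 1(b) with degree parameter $(D+1)^d-1$. Replace each frequency by its vector of digits in base $D+1$. Restricting the inputs to the line spanned by $(1,D+1,\dots,(D+1)^{d-1})$ recovers the original kernel. On this line, cosines remain cosines, envelopes remain envelopes, and the inner-product kernel becomes a multiple of LIN. Theorem 1(b) applies to the restricted network. ∎
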